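\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bx}{\mathbf{x}}
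\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Dimension-Free Converse Theorem for Guaranteed Cost Control under Acyclic Structured Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massera, Terra and Wolf gave a sufficient Linear Matrix Inequality (LMI) for static output-feedback guaranteed cost control of discrete-time systems with structured uncertainties. We give a family of LMIs that contains their condition and prove a converse for it when the feed-through graph of the uncertainty blocks is acyclic. If a controller has a quadratic cost certificate with nominal margin $\eta>0$, then the same controller and certificate solve one of the LMIs once the uncertainty level is divided by a factor $\theta$. For a graph of depth $d$, the factor is $\min\{3d,17\sqrt{d\ln(2e/\eta)}\}$ for non-repeated blocks and $11\sqrt{rd/\eta}$ for blocks repeated at most $r$ times. It does not depend on the number of states or on the number and sizes of the blocks. For $\eta\le1/4$, both factors are sharp up to absolute constants, the second for $r\ge2$. For $d\ge36$, no polynomial-time test attains the factor $\sqrt d/6$ unless $\mathrm{P}=\mathrm{NP}$. The family is indexed by one design matrix. This matrix is explicit when the state is measured together with block-wise disturbance signals, and has to be searched for otherwise.
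\end{abstract}

\section{Introduction}

A Guaranteed Cost Controller (GCC) comes with a quadratic function that bounds the closed-loop cost for every admissible uncertainty. For state feedback and a single norm-bounded block, such controllers are characterized by Riccati equations or by LMIs \citep{pmr}. \citet{mtw} considered static output feedback, several possibly repeated blocks, and uncertainty that feeds through to the measurement. Their main result (Theorem 4.6) is a dilated LMI whose feasibility is sufficient for a GCC to exist. It gives no information when the LMI is infeasible.

Two steps make such a condition conservative. The first removes the product of the gain and the Lyapunov matrix by slack variables \citep{obg} and equality constraints \citep{ct}. This loss can be avoided at the price of a non-convex design parameter; see \citet{hs} for methods of this kind. Some such price is to be expected, because static output-feedback stabilization is NP-hard even without uncertainty \citep{acnt,lof}.

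The second step replaces the uncertainty by multipliers. Theorem 4.4 of \citet{mtw} states that this step is lossless. That statement already fails for two scalar blocks (Section \ref{sec_ex1}), because real and complex quadratic stability differ \citep{pd}. When the closed loop is \emph{affine} in the uncertainty, the matrix cube theorems of \citet{bn} and \citet{bnr} bound the loss. For non-repeated blocks it is at most a factor $\pi/2$ in the uncertainty level. \citet{hkms} proved that the constants of \citet{bn} are sharp. These are the closest earlier results, but they do not cover feed-through. With uncertain sensors and actuators, the closed loop contains products of blocks, and the matrix between the blocks is the unknown gain. For polynomial dependence, asymptotically exact relaxations of growing size are available \citep{sh,oi}. \citet{wpj} used Grothendieck's inequality for a related relaxation with one layer of uncertain gains. We know of no earlier bound on the loss of uncertainty level that covers products of blocks and is independent of their number.

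In this paper, we determine the order of that loss whenever the blocks are interconnected without cycles, and we carry the result over to synthesis. Theorem \ref{the_main} gives LMIs that accept every controller accepted by \citet{mtw}. For acyclic structures and certificates with positive nominal margin, it also shows that feasibility for some design matrix is necessary, up to an explicit factor in the uncertainty level. For example, take non-repeated blocks, no direct plant feed-through between blocks ($D_z^w=0$), and the feed-through assumption of \citet{mtw}. Then the factor is $4.6$, however many uncertain sensors and actuators there are. The change of variables in the LMIs follows the works cited above. Our contribution is the converse, together with the lower bounds in Theorems \ref{the_sharp} and \ref{the_hard}.

Section \ref{sec_problem} states the problem, and Section \ref{sec_prelim} collects the inequalities we need. Section \ref{sec_gcc} contains the main results, Section \ref{sec_examples} gives two examples, and Section \ref{sec_conclusion} concludes. The lower bounds are proved in the Appendix.

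We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the spectral norm, and $\Ex$ for expectation. The symbol $\star$ denotes a block fixed by symmetry, and $Z^T(\bullet)$ stands for $Z^TZ$.

\section{Problem statement}
\label{sec_problem}

Consider the system
\begin{equation}
\begin{aligned}
x_{k+1}&=Ax_k+B^ww_k+B^uu_k, & y_k&=C_yx_k+D_y^ww_k,\\
z_k&=C_zx_k+D_z^ww_k+D_z^uu_k, & c_k&=C_cx_k+D_c^uu_k,
\end{aligned}
\end{equation}
with cost $J(x_0)=\sum_{k\ge0}|c_k|^2$ and disturbance $w_k=\Delta_kz_k$, where $\Delta_k\in\rho\D$. Here $\rho>0$ is the \emph{uncertainty level}, and
\[
\D=\{\diag(I_{r_1}\otimes\Delta_1,\ldots,I_{r_s}\otimes\Delta_s)\mid\Delta_i\in\R^{p_i\times q_i},\ \|\Delta_i\|\le1\}.
\]
Let $r=\max_ir_i$. We partition $w$ and $z$ into $s$ groups, one for each $\Delta_i$. After redundant measurements are discarded, $E=[C_y\ \ D_y^w]$ has full row rank $n_y$. Under the control law $u=-Ky$, the map $(x,w)\mapsto(z,c,x_+)$, where $x_+$ is the next state, has the matrix
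\[
F_K=F-HKE=\begin{bmatrix}\bar C_z&\bar D\\ \bar C_c&\bar D_c\\ \bar A&\bar B\end{bmatrix},\qquad
F=\begin{bmatrix}C_z&D_z^w\\ C_c&0\\ A&B^w\end{bmatrix},\qquad
H=\begin{bmatrix}D_z^u\\ D_c^u\\ B^u\end{bmatrix}.
\]

\begin{definition}[Guaranteed cost pair]
\label{def_gcc}
A gain $K$ and a matrix $P\succ0$ form a guaranteed cost pair at level $\rho$ if, for every $\Delta\in\rho\D$, the loop is well posed ($I-\bar D\Delta$ is invertible) and
\begin{equation}
x_+^TPx_++|c|^2\le x^TPx\quad\text{for all }x.
\label{eq_gcc}
\end{equation}
The pair is strict if \eqref{eq_gcc} is strict for $x\ne0$. Its \emph{nominal margin} is the largest $\eta\in[0,1]$ such that $\bar A^TP\bar A+\bar C_c^T\bar C_c\preceq(1-\eta)^2P$.
\end{definition}

Inequality \eqref{eq_gcc} is the certificate used by \citet{mtw}. It gives $J(x_0)\le x_0^TPx_0$. A strict pair also gives robust exponential stability and has positive margin.

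\begin{remark}
\label{rem_margin}
A small increase of the cost bound creates a margin. Let $(K,P)$ be a guaranteed cost pair with $\bar C_c^T\bar C_c\succeq P/\kappa$, and let $0<\varepsilon\le1$. Then $(K,(1+\varepsilon)P)$ is a pair at the same level. Its margin is at least $\varepsilon/(4\kappa)$, because
$(1+\varepsilon)\bar A^TP\bar A+\bar C_c^T\bar C_c\preceq(1+\varepsilon-\varepsilon/\kappa)P$.
\end{remark}

\begin{definition}[Feed-through graph]
Block $i$ is \emph{actuated} if row group $i$ of $D_z^u$ is nonzero, and \emph{sensed} if column group $i$ of $D_y^w$ is nonzero. The feed-through graph has vertices $1,\ldots,s$. It has a plant edge $j\to i$ if $(D_z^w)_{ij}\ne0$, and a controller edge $j\to i$ if $j$ is sensed and $i$ is actuated.
\end{definition}

This graph contains the block pattern of $\bar D=D_z^w-D_z^uKD_y^w$ for every $K$. The converse results use the following assumption.

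\begin{assumption}
\label{ass_acyclic}
The feed-through graph has no directed cycle and no self-loop. Its depth $d$ is the largest number of vertices on a directed path.
\end{assumption}

No bound on $\|D_z^w\|$ or $\|K\|$ is imposed. The next lemma relates Assumption \ref{ass_acyclic} to the feed-through assumption of \citet{mtw}, which reads
\begin{equation}
D_y^w\Delta(I-D_z^w\Delta)^{-1}D_z^u=0\quad\text{for all }\Delta\in\D.
\label{eq_noft}
\end{equation}

\begin{lemma}
\label{lem_depth}
Let $r=1$, let \eqref{eq_noft} hold, and let the plant edges form an acyclic graph of depth $d_0$. Then Assumption \ref{ass_acyclic} holds with $d\le2d_0$. In particular, $d\le2$ if $D_z^w=0$.
\end{lemma}

\begin{proof}
Suppose that a path of plant edges $i_1\to\cdots\to i_m$, with $m\ge1$, leads from an actuated block to a sensed block. The left side of \eqref{eq_noft} is multi-affine in the blocks. Its part that is linear in exactly the blocks of this path is
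\[
(D_y^w)_{i_m}\Delta_{i_m}(D_z^w)_{i_mi_{m-1}}\cdots\Delta_{i_1}(D_z^u)_{i_1}.
\]
All fixed factors are nonzero, so the product is nonzero for suitable rank-one blocks. This contradicts \eqref{eq_noft}. Hence every walk uses a controller edge at most once, which proves both claims.
\end{proof}

\section{Preliminary results}
\label{sec_prelim}

Infeasibility of a multiplier condition is witnessed by vector-valued signals. This section gives the tools that convert them into ordinary signals.

Let $\cH$ be a finite-dimensional real Hilbert space with orthonormal basis $(e_a)$. A \emph{lifted vector} is an element $\bx=\sum_ax^a\otimes e_a$ of $\R^n\otimes\cH$. A matrix $Z$ acts on it as $Z\otimes I$. The set $\D(\cH)$ is defined like $\D$, with contractions $\bD_i:\R^{q_i}\otimes\cH\to\R^{p_i}\otimes\cH$ in place of $\Delta_i$.

\subsection{Grothendieck's inequality along a chain}

Put $\gamma=1.783$. Grothendieck's inequality, with the bound of \citet{kr}, states that every real matrix $(T_{ij})$ and all unit vectors $a_i,b_j$ of a Hilbert space satisfy
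\[
\Big|\sum_{i,j}T_{ij}\langle a_i,b_j\rangle\Big|\le\gamma\max_{\epsilon_i,\epsilon_j'=\pm1}\sum_{i,j}T_{ij}\epsilon_i\epsilon'_j.
\]
The next lemma is a version of its multilinear extension by \citet{bl} and \citet{to}. A \emph{product of balls} is a set $\cK=\{u\mid|u_i|\le b_i\text{ for all }i\}$, where the subvectors $u_i$ partition $u$. A finite array $(u^\alpha)$ is \emph{admissible} for $\cK$ if $\sum_\alpha|u_i^\alpha|^2\le b_i^2$ for all $i$.

\begin{lemma}
\label{lem_bt}
Let $T$ be an $m$-linear form, with $m\ge2$. Let the arrays $u_1,\ldots,u_m$ be admissible for products of balls $\cK_1,\ldots,\cK_m$. Then
\[
\Big|\sum_{a_1,\ldots,a_{m-1}}T(u_1^{a_1},u_2^{a_1a_2},\ldots,u_m^{a_{m-1}})\Big|\le\gamma^{m-1}\max_{\cK_1\times\cdots\times\cK_m}|T|.
\]
\end{lemma}

\begin{proof}
Let $m=2$. For each scalar coordinate $t$, put $\alpha_t=(\sum_a(u_1^a)_t^2)^{1/2}$, and define $\beta_t$ from $u_2$ in the same way. All vectors $(\pm\alpha_t)_t$ lie in $\cK_1$, and all vectors $(\pm\beta_t)_t$ lie in $\cK_2$. The claim is therefore Grothendieck's inequality for the matrix $(T_{tt'}\alpha_t\beta_{t'})$.

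Let $m>2$. The arrays $v=(v^{a_2})$ that are admissible for $\cK_2$ form a product of balls $\cK_2'$. Viewed as an array indexed by $a_1$, $u_2$ is admissible for $\cK_2'$. Apply the case $m=2$ to the bilinear form
\[
(u,v)\mapsto\sum_{a_2,\ldots,a_{m-1}}T(u,v^{a_2},\ldots,u_m^{a_{m-1}})
\]
on $\cK_1\times\cK_2'$. Then apply the induction hypothesis to $T(u,\cdot,\ldots,\cdot)$.
\end{proof}

\begin{corollary}
\label{cor_chain}
Let $k\ge0$, let $Z_0,\ldots,Z_k$ be matrices, and let $\bD\in\D(\cH)$. Let $\bu,\bv$ be lifted vectors whose coordinates are partitioned into groups in any way. Then
\[
|\langle\bv,Z_k\bD\cdots Z_1\bD Z_0\bu\rangle|\le\gamma^{k+1}r^{k/2}\max|v^TZ_k\Delta^k\cdots Z_1\Delta^1Z_0u|,
\]
where the maximum is over independent choices of $\Delta^1,\ldots,\Delta^k\in\D$ and over $|u_i|\le|\bu_i|$, $|v_j|\le|\bv_j|$.
\end{corollary}

\begin{proof}
At each occurrence of $\bD$ on the left, the block $\bD_i$ is applied to only $r_i$ vectors. Compose it with the orthogonal projection onto their span. The value is unchanged, and the block now has Frobenius norm at most $\sqrt r$. Expand in the basis $(e_a)$ and apply Lemma \ref{lem_bt} to the $(k+2)$-linear form on the right. In each of the $k$ middle arguments, the entries of $\Delta_i$ form one group, with radius $\sqrt r$. This product of balls is contained in $\sqrt r\,\D$.
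\end{proof}

\subsection{Rounding both ends with one Gaussian vector}

For non-repeated blocks, the input and the output of a chain can be rounded while their correlation is preserved. Put
\[
c_0=\frac{\pi}{4-\pi}<3.66,\qquad\kappa_1=\frac\pi2,\qquad\kappa_m=c_0\gamma^{m-1}\quad(m\ge2).
\]
The case $m=1$ below is the argument of \citet{bnr}. The case $m\ge2$ uses the tensor power device of \citet{kr}.

\begin{lemma}
\label{lem_gauss}
Let $r=1$ and $T(\Delta^1,\ldots,\Delta^m)=Z_m\Delta^m\cdots Z_1\Delta^1Z_0$. Given lifted vectors $\bx$ and $\bze$, put $x=\sum_ag_ax^a$ and $\zeta=\sum_ag_a\zeta^a$, with the same independent standard normal variables $g_a$. Then, for every $\bD\in\D(\cH)$,
\[
|\langle\bze,T(\bD,\ldots,\bD)\bx\rangle|\le\kappa_m\,\Ex\max_{\Delta^1,\ldots,\Delta^m\in\D}|\zeta^TT(\Delta^1,\ldots,\Delta^m)x|.
\]
\end{lemma}

\begin{proof}
Let $\alpha_i=|(Z_0\bx)_i|$ and $\beta_j=|(Z_m^T\bze)_j|$. Define $f_i$ and $f_j'$ by
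\[
|(Z_0x)_i|=\alpha_if_i,\qquad|(Z_m^T\zeta)_j|=\beta_jf'_j,
\]
with the value $1$ if the coefficient is zero. These variables have second moment $1$. Each non-constant one has the form $(\sum_kt_kn_k^2)^{1/2}\ge\sum_kt_k|n_k|$, where $t$ is a probability vector and the $n_k$ are standard normal linear functions of $g$. Two such functions with correlation $\varrho$ satisfy
\[
\Ex|nn'|=\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi.
\]
Hence $\mu_i=\Ex f_i$ and $\mu_j'=\Ex f_j'$ are at least $\sqrt{2/\pi}$, and $\Ex f_if'_j\ge2/\pi$.

If $m=1$, the left side is at most $\sum_i\alpha_i\beta_i$, and the maximum equals $\sum_i\alpha_i\beta_if_if_i'$. The claim follows.

Let $m\ge2$. The centered variables $\tilde f_i=f_i/\mu_i-1$ and $\tilde f_j'=f_j'/\mu_j'-1$ have squared $L^2$ norm at most $\pi/2-1<1$. Moreover, $\Ex f_if_j'=\mu_i\mu_j'(1+\langle\tilde f_i,\tilde f_j'\rangle)$. Define
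\[
a_i=\frac1{\mu_i}\bigoplus_{k\ge0}\tilde f_i^{\otimes k},\qquad b_j=\frac1{\mu_j'}\bigoplus_{k\ge0}(-\tilde f_j')^{\otimes k}.
\]
These are fixed vectors, and they span a finite-dimensional Hilbert space $\cH'$. Summing geometric series gives
\[
\langle a_i,b_j\rangle\,\Ex f_if_j'=1,\qquad|a_i|^2,\,|b_j|^2\le\frac{\pi/2}{2-\pi/2}=c_0.
\]
Put $\bu_i=f_i\,(\bD Z_0\bx)_i\otimes a_i$ and $\bv_j=f_j'\,(\bD^TZ_m^T\bze)_j\otimes b_j$, and let $\bD'=\bD\otimes I\in\D(\cH\otimes\cH')$. Expanding over $i$ and $j$ shows that
\[
\langle\bze,T(\bD,\ldots,\bD)\bx\rangle=\Ex\langle\bv,Z_{m-1}\bD'\cdots\bD'Z_1\bu\rangle.
\]
For each $g$ we have $|\bu_i|\le\sqrt{c_0}\,|(Z_0x)_i|$ and $|\bv_j|\le\sqrt{c_0}\,|(Z_m^T\zeta)_j|$. Apply Corollary \ref{cor_chain} with $k=m-2$. Since $r=1$, every $u$ and $v$ in its maximum can be written as $u=\sqrt{c_0}\,\Delta^1Z_0x$ and $v=\sqrt{c_0}\,(\Delta^m)^TZ_m^T\zeta$, with $\Delta^1,\Delta^m\in\D$.
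\end{proof}

\subsection{A dyadic partition}

We list the elements of a set $S\subseteq\{0,\ldots,d-1\}$ as $l_1<\cdots<l_m$, and say that $l_k$ has position $k$. A family of $m$-element sets is \emph{separated} if no integer has different positions in two of its sets. For $l<l'$, let $h(l,l')\ge0$ be the index of the highest binary digit in which $l$ and $l'$ differ. For $\mathbf h=(h_1,\ldots,h_{m-1})$, let $\cF_{\mathbf h}$ be the family of $m$-element sets with $h(l_k,l_{k+1})=h_k$ for all $k$. These families partition the $m$-element sets. Partitions with a small sum of square roots were used by \citet{ssw} to bound Fourier coefficients of decision trees.

\begin{lemma}
\label{lem_dyadic}
Each $\cF_{\mathbf h}$ is separated. For each $m$, we have $\sum_{\mathbf h}|\cF_{\mathbf h}|^{1/2}\le(2+\sqrt2)^{m-1}d^{m/2}$.
\end{lemma}

\begin{proof}
Fix positions $a<b$ and put $h=\max(h_a,\ldots,h_{b-1})$. In any set of the family, $l_a,\ldots,l_b$ agree in all digits above $h$. Digit $h$ is therefore nondecreasing along them, and it changes at some step. So it is $0$ at position $a$ and $1$ at position $b$. This proves separation.

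There are at most $d$ choices for $l_1$, and at most $2^{h_k}$ choices for $l_{k+1}$ given $l_k$. Also $2^{h_k}<d$ in every nonempty family. The bound follows from $\sum_{h:\,2^h<d}2^{h/2}\le(2+\sqrt2)\sqrt d$.
\end{proof}

Let $\epsilon_0,\ldots,\epsilon_{d-1}$ be independent uniform signs. For a family $\cF$ of $m$-element sets, put $\chi_\cF=\sum_{S\in\cF}\prod_{l\in S}\epsilon_l$. Bonami's hypercontractive inequality \citep[Theorem 9.21]{od} gives
\begin{equation}
(\Ex|\chi_\cF|^p)^{1/p}\le(p-1)^{m/2}|\cF|^{1/2}\qquad(p\ge2).
\label{eq_bonami}
\end{equation}

\section{Guaranteed cost control with bounded conservatism}
\label{sec_gcc}

We first bound the loss caused by the multipliers. We then derive the synthesis condition and the associated optimization problem, and finally state the lower bounds.

\subsection{Converse for the multiplier condition}

Given symmetric matrices $\Lambda_i\in\R^{r_i\times r_i}$, put $\Lambda_p=\diag(\Lambda_i\otimes I_{p_i})$ and $\Lambda_q=\diag(\Lambda_i\otimes I_{q_i})$. The multiplier condition at level $\rho$ is
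\begin{equation}
F_K^T\diag(\rho^2\Lambda_q,I,P)F_K\preceq\diag(P,\Lambda_p).
\label{eq_mult}
\end{equation}

\begin{lemma}
\label{lem_lift}
Let \eqref{eq_mult} hold with $\Lambda_i\succeq0$, and let $\bD\in\rho\D(\cH)$. Then all lifted closed-loop signals with $\bw=\bD\bz$ satisfy
\[
\langle\bx_+,P\bx_+\rangle+|\mathbf c|^2\le\langle\bx,P\bx\rangle.
\]
This inequality is strict if \eqref{eq_mult} is strict and $(\bx,\bw)\ne0$.
\end{lemma}

\begin{proof}
From $\Lambda_p^{1/2}\bD=\bD\Lambda_q^{1/2}$ we get $\langle\bw,\Lambda_p\bw\rangle\le\rho^2\langle\bz,\Lambda_q\bz\rangle$. Evaluate \eqref{eq_mult} at $(x^a,w^a)$ and sum over $a$.
\end{proof}

For $0<\eta\le1$, define
\begin{equation}
\theta(d,r,\eta)=
\begin{cases}
\min\big\{3d,\ 17\sqrt{d\ln(2e/\eta)}\big\},&r=1,\\[2pt]
11\sqrt{rd/\eta},&r\ge2.
\end{cases}
\label{eq_theta}
\end{equation}

\begin{theorem}
\label{the_mult}
Let Assumption \ref{ass_acyclic} hold and let $\theta=\theta(d,r,\eta)$. Let $(K,P)$ be a guaranteed cost pair at level $\theta\rho$ with margin at least $\eta>0$. Then \eqref{eq_mult} holds strictly at level $\rho$, for the same $K$ and $P$ and some $\Lambda_i\succ0$.

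If $r=1$, one may also take $\theta=4.6$ when $d\le2$, and any $\theta>\pi/2$ when $d=1$.
\end{theorem}

\begin{proof}
By rescaling $z$, we may assume that $\theta\rho=1$. Put
\[
\cA=\begin{bmatrix}\bar C_c\\P^{1/2}\bar A\end{bmatrix}P^{-1/2},\qquad
\cB=\begin{bmatrix}\bar D_c\\P^{1/2}\bar B\end{bmatrix},\qquad
\cC=\bar C_zP^{-1/2},
\]
and $\cM(\Delta)=\cA+\cB\Delta(I-\bar D\Delta)^{-1}\cC$. The hypotheses say that $\|\cM(\Delta)\|\le1$ on $\D$ and that $\|\cA\|\le1-\eta$. Suppose that the conclusion is false.

\medskip\noindent\emph{Step 1: a lifted violation.}
With $z=\cC x+\bar Dw$, consider the quadratic forms
\[
|\cA x+\cB w|^2-|x|^2+\rho^2z^T\Lambda_qz-w^T\Lambda_pw\qquad(\Lambda_i\succ0).
\]
They form a convex set that misses the open cone of negative definite forms. By separation, some nonzero positive semidefinite matrix has a nonnegative inner product with all of them. Factoring this matrix gives lifted vectors $(\bx,\bw)\ne0$ and $\bz=\cC\bx+\bar D\bw$ such that
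\[
|\cA\bx+\cB\bw|^2-|\bx|^2+\sum_i\tr\big(\Lambda_i(\rho^2\Gamma_i^z-\Gamma_i^w)\big)\ge0\quad\text{for all }\Lambda_i\succ0.
\]
Here $\Gamma_i^z$ is the Gram matrix of the $r_i$ components $\bz_{i,1},\ldots,\bz_{i,r_i}$ of $\bz_i$, and $\Gamma_i^w$ is defined in the same way. It follows that $|\cA\bx+\cB\bw|\ge|\bx|$ and $\Gamma_i^w\preceq\rho^2\Gamma_i^z$.

The second inequality says that $\rho\bz_{i,j}\mapsto\bw_{i,j}$ extends to a linear contraction. Hence $\bw=\rho\bD\bz$ for some $\bD\in\D(\cH)$. Since $\bar D\bD$ is nilpotent, $\bx\ne0$. Normalize so that $|\bx|=1$, and choose a unit vector $\bze$ with $\langle\bze,\cM(\rho\bD)\bx\rangle\ge1$. Put
\[
\sigma=1-\langle\bze,\cA\bx\rangle\ge\eta.
\]

\medskip\noindent\emph{Step 2: expansion by layers.}
Let the layer of a block be the number of edges on a longest path that ends at it. Let $\Pi_l$ be the coordinate projection onto layer $l\in\{0,\ldots,d-1\}$, in the space of $z$ or of $w$. Then $\Pi_l\Delta=\Delta\Pi_l$, and $\Pi_{l'}\bar D\Pi_l=0$ unless $l<l'$. For $S=\{l_1<\cdots<l_m\}$, put
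\[
T_S(\Delta^1,\ldots,\Delta^m)=\cB\Delta^m\Pi_{l_m}\bar D\cdots\Delta^2\Pi_{l_2}\bar D\,\Delta^1\Pi_{l_1}\cC.
\]
The Neumann series gives $\cM(\Delta)=\cA+\sum_{S\ne\emptyset}T_S(\Delta,\ldots,\Delta)$, also for lifted arguments.

For a family $\cF$ of $m$-element sets, put
\[
T_\cF=\sum_{S\in\cF}T_S,\qquad\tau_\cF=|\langle\bze,T_\cF(\bD,\ldots,\bD)\bx\rangle|.
\]
By Step 1, every partition of the nonempty sets into such families satisfies
\begin{equation}
1\le\frac1\sigma\sum_\cF\rho^{m(\cF)}\tau_\cF.
\label{eq_violation}
\end{equation}

We use two partitions: the one into one-member families, and the one into the families $\cF_{\mathbf h}$. In both, $T_\cF$ is a single product $Z_m\Delta^m\cdots\Delta^1Z_0$. For the second partition, this product is
\[
T_{\cF_{\mathbf h}}=\cB\Delta^mD_{h_{m-1}}\cdots D_{h_1}\Delta^1\cC,\qquad D_h=\sum_{l<l':\,h(l,l')=h}\Pi_{l'}\bar D\Pi_l.
\]
In both partitions, every family is separated. So, given $\Delta^1,\ldots,\Delta^m\in\D$, there is one $\Delta\in\D$ that agrees with $\Delta^k$ on every layer that occurs at position $k$ in $\cF$. Let $\epsilon\Delta\in\D$ be obtained by multiplying layer $l$ by the sign $\epsilon_l$. Then
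\begin{equation}
T_\cF(\Delta^1,\ldots,\Delta^m)=T_\cF(\Delta,\ldots,\Delta)=\Ex_\epsilon[\chi_\cF\,\cM(\epsilon\Delta)].
\label{eq_fourier}
\end{equation}
We now contradict \eqref{eq_violation} for each value of $\theta$ in the statement.

\medskip\noindent\emph{Step 3: $r=1$, the bounds that do not involve $\eta$.}
As in Bohr's theorem on power series, we compare every term with the slack of the constant term. For ordinary vectors $x$ and $\zeta$, put $\nu=(|x|^2+|\zeta|^2)/2$ and $\nu_0=\nu-\zeta^T\cA x$. The function
\[
\varphi(\epsilon)=\nu-\zeta^T\cM(\epsilon\Delta)x
\]
takes values in $[0,2\nu]$ and has mean $\nu_0$. By \eqref{eq_fourier},
\begin{equation}
|\zeta^TT_\cF(\Delta^1,\ldots,\Delta^m)x|=|\Ex_\epsilon[\chi_\cF\varphi]|.
\label{eq_phi}
\end{equation}
For a one-member family, $|\chi_\cF|=1$, so \eqref{eq_phi} is at most $\nu_0$. For the Gaussian vectors of Lemma \ref{lem_gauss}, we have $\Ex\nu=1$ and $\Ex\nu_0=\sigma$. That lemma gives $\tau_{\{S\}}\le\kappa_{|S|}\sigma$. The right side of \eqref{eq_violation} is thus at most $\sum_{m=1}^d\binom dm\kappa_m\rho^m$.

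For $\rho=1/(3d)$, this sum is at most
\[
\frac\pi6+\frac{c_0}\gamma\Big(e^{\gamma/3}-1-\frac\gamma3\Big)<0.98.
\]
For $d\le2$ and $\rho=1/4.6$, it is at most $\pi\rho+c_0\gamma\rho^2<0.995$. For $d=1$ and $\rho<2/\pi$, it equals $\pi\rho/2<1$. Each case contradicts \eqref{eq_violation}.

\medskip\noindent\emph{Step 4: $r=1$, the logarithmic bound.}
Let $\ell=\ln(2e/\eta)$ and $p=\ell+1\ge2$. As in the proof of the level-$k$ inequalities \citep{od}, H\"older's inequality and \eqref{eq_bonami} bound \eqref{eq_phi} by
\[
\ell^{m/2}|\cF|^{1/2}(2\nu)^{1/p}\nu_0^{1-1/p}.
\]
H\"older's inequality in the Gaussian variables gives
\[
\Ex\big[(2\nu)^{1/p}\nu_0^{1-1/p}\big]\le\sigma(2/\sigma)^{1/p}\le e\sigma.
\]
By Lemma \ref{lem_gauss}, $\tau_\cF\le ec_0\gamma^{m-1}\ell^{m/2}|\cF|^{1/2}\sigma$. Note that $ec_0<9.95$ and $(2+\sqrt2)\gamma<6.09$. If $\rho\sqrt{d\ell}=1/17$, Lemma \ref{lem_dyadic} bounds the right side of \eqref{eq_violation} by
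\[
\frac{9.95}{17}\sum_{m\ge1}\Big(\frac{6.09}{17}\Big)^{m-1}=\frac{9.95}{17-6.09}<1.
\]

\medskip\noindent\emph{Step 5: repeated blocks.}
Let $\Sigma=(I-\cA^T\cA)^{1/2}\succ0$. Parseval's identity for $\epsilon\mapsto\cM(\epsilon\Delta)x$ gives
\[
\sum_{S\ne\emptyset}|T_S(\Delta,\ldots,\Delta)x|^2\le|x|^2-|\cA x|^2=|\Sigma x|^2.
\]
By \eqref{eq_fourier} and the Cauchy--Schwarz inequality, $\|T_\cF(\Delta^1,\ldots,\Delta^m)\Sigma^{-1}\|\le|\cF|^{1/2}$. Moreover,
\[
|\Sigma\bx|^2=1-|\cA\bx|^2\le2(1-|\cA\bx|)\le2\sigma.
\]
Apply Corollary \ref{cor_chain} with $k=m$, $\bu=\Sigma\bx$ and $\bv=\bze$, each taken as one group. This gives
\[
\tau_\cF\le\gamma^{m+1}r^{m/2}|\cF|^{1/2}\sqrt{2\sigma}.
\]
Note that $\sqrt2\gamma^2<4.5$. If $\rho\sqrt{rd}=\sqrt\eta/11$, Lemma \ref{lem_dyadic} bounds the right side of \eqref{eq_violation} by
\[
\frac{4.5}{11}\sqrt{\frac\eta\sigma}\,\sum_{m\ge1}\Big(\frac{6.09}{11}\Big)^{m-1}\le\frac{4.5}{11-6.09}<1.\qedhere
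\]
\end{proof}

\subsection{Convex synthesis condition and its converse}

Fix a \emph{design matrix} $L$ of the same size as $E$. The variables are $X\succ0$, matrices $\Upsilon_i\succ0$ of order $r_i$, square matrices $G$ and $\bar G$, and a matrix $Y$ of the same size as $K$. Define $\Upsilon_p,\Upsilon_q$ like $\Lambda_p,\Lambda_q$, and put
\[
M_1=\diag(\rho^{-2}\Upsilon_q,I,X),\qquad M_2=\diag(X,\Upsilon_p).
\]
The synthesis condition is
\begin{equation}
\begin{bmatrix}M_1&FG-HYL\\\star&G+G^T-M_2\end{bmatrix}\succeq0,\qquad EG=\bar GL.
\label{eq_lmi}
\end{equation}
A solution \emph{returns} $K=Y\bar G^{-1}$ and $P=X^{-1}$.

For comparison, Theorem 4.6 of \citet{mtw} requires, for $\rho=1$ and $M=\diag(M_1,M_2)$,
\begin{equation}
\begin{bmatrix}-M&0&V\\\star&-M&NV+M\\\star&\star&-V-V^T\end{bmatrix}\preceq0,\quad
N=\begin{bmatrix}-\frac12I&F_K\\0&-\frac12I\end{bmatrix},\quad
V=\begin{bmatrix}V_a&V_b\\0&V_c\end{bmatrix},
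\label{eq_mtw}
\end{equation}
with $EV_c=\bar VE$ and with $K\bar V$ as a variable. This is the form derived in their proof; the entries printed in their statement contain misprints.

We call the measurement \emph{block-wise} if
\[
\ker E=\{0\}\times\bigoplus_i(\R^{r_i}\otimes\mathcal N_i)
\]
for some subspaces $\mathcal N_i\subseteq\R^{p_i}$. This means that the controller knows the state and some fixed components of the output of each block. State feedback, full information and both examples of \citet{mtw} are of this type.

We can now state the main result.

\begin{theorem}
\label{the_main}
Condition \eqref{eq_lmi} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For any $L$, a strict solution returns a strict guaranteed cost pair at level $\rho$. A non-strict solution returns a guaranteed cost pair if the loop is well posed.
\item Every pair $(K,X^{-1})$ obtained from \eqref{eq_mtw} is returned by a solution of \eqref{eq_lmi} with $L=E$ and $\rho=1$.
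\item Let Assumption \ref{ass_acyclic} hold, and let $\theta$ be as in Theorem \ref{the_mult}. Every guaranteed cost pair at level $\theta\rho$ with margin at least $\eta>0$ is returned by a strict solution of \eqref{eq_lmi} at level $\rho$, for all $L$ in a nonempty open set that depends on the pair.
\item If, in addition, the measurement is block-wise, then $L=E$ works for every pair in (iii).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $G+G^T\succeq M_2\succ0$, the matrix $G$ is invertible. Then $\bar GL=EG$ has rank $n_y$, so $\bar G$ is invertible. Hence $YL=KEG$, and the off-diagonal block of \eqref{eq_lmi} is $F_KG$. A Schur complement gives
\[
G^TF_K^TM_1^{-1}F_KG\preceq G+G^T-M_2\preceq G^TM_2^{-1}G.
\]
This yields \eqref{eq_mult} with $\Lambda_i=\Upsilon_i^{-1}$, and Lemma \ref{lem_lift} with $\cH=\R$ gives \eqref{eq_gcc}. In the strict case, the same lemma shows that $x=0$ forces $w=0$, so the loop is well posed.

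(ii) By a Schur complement, \eqref{eq_mtw} reads
\[
V^TM^{-1}V+(NV+M)^TM^{-1}(NV+M)\preceq V+V^T.
\]
If $Vv=0$, then $v^TMv\le0$, so $V$ is invertible. Put
\[
W=M^{1/2}V^{-1}M^{1/2},\qquad\tilde N=M^{-1/2}NM^{1/2},\qquad\tilde F=M_1^{-1/2}F_KM_2^{1/2}.
\]
Congruence with $V^{-1}M^{1/2}$ gives $I+(\tilde N+W)^T(\bullet)\preceq W+W^T$, that is,
\[
(W+\tilde N-I)^T(\bullet)\preceq-\tilde N-\tilde N^T=\begin{bmatrix}I&-\tilde F\\\star&I\end{bmatrix}.
\]
The matrix $W$ is block upper triangular, with last diagonal block $W_c=M_2^{1/2}V_c^{-1}M_2^{1/2}$. Evaluate the inequality at $(\tilde Fv,v)$, and keep only the last block row of $W+\tilde N-I$. This gives
\[
(\tfrac23W_c-I)^T(\bullet)\preceq(W_c-\tfrac32I)^T(\bullet)\preceq I-\tilde F^T\tilde F.
\]
Let $G=\frac32V_c$. Congruence of the outer terms with $M_2^{-1/2}G$ gives $G^TF_K^TM_1^{-1}F_KG\preceq G+G^T-M_2$. Thus \eqref{eq_lmi} holds with $L=E$, $\bar G=\frac32\bar V$ and $Y=K\bar G$.

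(iii) Take $\Lambda_i$ from Theorem \ref{the_mult}, and put $X=P^{-1}$ and $\Upsilon_i=\Lambda_i^{-1}$. Then $F_K^TM_1^{-1}F_K\prec M_2^{-1}$, or equivalently
\begin{equation}
\begin{bmatrix}M_1&F_KM_2\\\star&M_2\end{bmatrix}\succ0.
\label{eq_center}
\end{equation}
Choose $\bar G=I$, $Y=K$ and $G=M_2+E^\dagger(L-EM_2)$, where $E^\dagger$ is a right inverse of $E$. The equality in \eqref{eq_lmi} holds for every $L$. For $L=EM_2$, the inequality is \eqref{eq_center}. It remains strict for all nearby $L$.

(iv) For a block-wise measurement, $M_2\ker E\subseteq\ker E$. Hence $EM_2=\bar GE$ for some $\bar G$. With $G=M_2$, $L=E$ and $Y=K\bar G$, the inequality in \eqref{eq_lmi} is again \eqref{eq_center}.
\end{proof}

\begin{remark}
Well-posedness in (i) is automatic under Assumption \ref{ass_acyclic}. It is also automatic at level $1$ under the assumptions $\|D_z^w\|<1$ and \eqref{eq_noft} of \citet{mtw}, which give $\det(I-\bar D\Delta)=\det(I-D_z^w\Delta)\ne0$. So (i) and (ii) recover their cost guarantee without any acyclicity assumption. The LMI in \eqref{eq_lmi} has one third of the order of \eqref{eq_mtw}.
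\end{remark}

\subsection{Near-optimal guaranteed cost synthesis}

For an initial state with zero mean and unit covariance, the expected cost bound is $\tr(P)$. Let $J^*(\rho)$ be the infimum of $\tr(P)$ over all guaranteed cost pairs at level $\rho$. Let $J_L(\rho)$ be the value of the semidefinite program
\[
\inf\ \tr(Z)\quad\text{subject to \eqref{eq_lmi} and }\begin{bmatrix}Z&I\\\star&X\end{bmatrix}\succeq0.
\]

\begin{corollary}
\label{cor_optimal}
Let Assumption \ref{ass_acyclic} hold, let $r=1$, and let $[C_c\ \ D_c^u]$ have full column rank. Then
\[
J^*(\rho)\le\inf_LJ_L(\rho)\le J^*(3d\rho).
\]
For a block-wise measurement, one semidefinite program suffices:
\[
J^*(\rho)\le J_E(\rho)\le J^*(3d\rho).
\]
If $D_z^w=0$ and \eqref{eq_noft} holds, then $3d$ can be replaced by $4.6$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{the_main}(i). For the upper bounds, let $(K,P)$ be a pair at level $3d\rho$. The rank assumption gives $\bar C_c^T\bar C_c\succ0$. By Remark \ref{rem_margin}, $(K,(1+\varepsilon)P)$ has positive margin. The factor $3d$ is valid for every positive margin, so we can apply Theorem \ref{the_main}(iii) or (iv) and let $\varepsilon\to0$. The last claim follows in the same way from Lemma \ref{lem_depth}.
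\end{proof}

\subsection{Sharpness of the factor}

Let $\theta^*(d,r,\eta)$ be the infimum of the factors $\theta$ for which Theorem \ref{the_main}(iii) holds for all systems of depth at most $d$ with at most $r$ repetitions, and all pairs with margin at least $\eta$.

\begin{theorem}
\label{the_sharp}
There is an absolute constant $c>0$ such that, for all $d,r\ge1$ and $0<\eta\le1/4$,
\[
c\,\theta(d,r,\eta)\le\theta^*(d,r,\eta)\le\theta(d,r,\eta).
\]
The lower bound holds even if \eqref{eq_lmi} is only required to be feasible, with any gain and any cost.
\end{theorem}

The growth $\sqrt d$ is not specific to multipliers.

\begin{theorem}
\label{the_hard}
Fix $d\ge36$. Consider systems with rational data, one measured state, non-repeated scalar blocks and an acyclic graph of depth at most $d$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=(\alph*)]
\item there is a guaranteed cost pair at level $1$ with margin $4/5$;
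\item no controller robustly stabilizes the system at level $6/\sqrt d$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app_lower}. By Theorem \ref{the_hard}, no polynomial-time sufficient condition has a converse with factor $\sqrt d/6$ on this class, unless $\mathrm P=\mathrm{NP}$. On the same class, \eqref{eq_lmi} with $L=E$ has a converse with factor less than $24\sqrt d$.

\section{Examples}
\label{sec_examples}

The first example shows that the factor $\theta$ cannot be replaced by $1$. The second shows that a free design matrix gives a strict improvement on \eqref{eq_mtw}.

\subsection{Example 1}
\label{sec_ex1}

Consider the scalar system with $y=x$, stage cost $x^2/10+u^2$, two scalar blocks, and
\[
z_1=x,\qquad z_2=\tfrac12(x+w_1),\qquad x_+=\tfrac{11}{16}x-\tfrac14w_1-\tfrac12w_2.
\]
It satisfies all the assumptions of \citet{mtw}. Its state matrix is $\frac{15}{16}-\frac14(1+\delta_1)(1+\delta_2)$, which lies in $[-\frac1{16},\frac{15}{16}]$. So $(K,P)=(0,1)$ is a strict guaranteed cost pair at level $1$.

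Now replace both $\delta_i$ by the plane rotation through $2\pi/3$. The lifted state matrix has the eigenvalue $\frac{15}{16}-\frac14e^{2\pi\mathrm i/3}$, whose real part is $\frac{17}{16}$. By Lemma \ref{lem_lift}, condition \eqref{eq_mult} is infeasible at level $1$ for every $K$ and $P\succ0$. Hence the implication (ii)$\Rightarrow$(iii) in Theorem 4.4 of \citet{mtw} does not hold. Theorem \ref{the_mult} is a valid replacement for acyclic structures.

\subsection{Example 2}

Take two states, no uncertainty, $A=0$, $B^u=0$ and $C_y=[1\ \ 0]$. Let the stage cost be $x^TQx+u^2$, where $Q\succ0$ is not diagonal. The optimal certificate is $P=Q$. With $G=X$ and $L=EX$, condition \eqref{eq_lmi} returns $K=0$ and any $P\succeq Q$.

With $L=E$, the equality constraint makes $G$ lower triangular, and the inequality implies
\[
(G^{-1}-P)^TP^{-1}(G^{-1}-P)\preceq P-Q.
\]
If $\tr(P)\to\tr(Q)$, then $P\to Q$, and hence $G^{-1}\to Q$. This is impossible for triangular $G$. By Theorem \ref{the_main}(ii), the costs certified by \eqref{eq_mtw} are therefore bounded away from the optimum.

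\section{Conclusion}
\label{sec_conclusion}

We have extended a sufficient condition for static output-feedback guaranteed cost control to one that is also necessary, up to a factor in the uncertainty level, for acyclic structures and certificates with positive nominal margin. The gain and the cost matrix are preserved. The factor depends only on the depth, the number of repetitions and the margin, and its order is sharp in all three for margins up to $1/4$.

Three limitations remain. The converse concerns quadratic certificates, as in Definition \ref{def_gcc}. It does not cover cyclic feed-through graphs. For measurements that are not block-wise, it proves that a suitable design matrix exists, but gives no efficient way to find one. The best numerical constants are also open, already for depth two.

\appendix

\section{Proofs of Theorems \ref{the_sharp} and \ref{the_hard}}
\label{app_lower}

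All systems below have $y=x$, $B^u=0$, $D_z^u=0$ and stage cost $x^TQx+u^Tu$. Their state matrix $A(\Delta)$ does not depend on the gain, and the pairs we exhibit have $K=0$. If \eqref{eq_lmi} is feasible at level $\rho$, then so is \eqref{eq_mult}. Lemma \ref{lem_lift} then shows that
\begin{equation}
A(\bD)\text{ has spectral radius at most $1$ for every }\bD\in\rho\D(\cH).
\label{eq_test}
\end{equation}

All constructions use one component, which we call a \emph{walk of length $n$}. Fix an odd function $\phi:\mathbb Z\to[-1,1]$. Take scalar blocks $w_{l,a}=\delta_{l,a}z_{l,a}$, for $0\le l<n$ and $|a|\le l$. The input is $z_{0,0}$, and
\[
z_{l+1,a}=\tfrac12(z_{l,a-1}+w_{l,a-1})+\tfrac12(z_{l,a+1}-w_{l,a+1}),
\]
where terms outside the range are zero. The output is $\sum_a\phi(a)z_{n,a}=\Psi(\delta)z_{0,0}$.

After substitution, each $z_{l,a}$ is a linear function of the input and of the $w_{l',a'}$ with $l'<l$. So the graph is acyclic, with depth at most $n$. If all $|\delta_{l,a}|\le1$, then $\Psi(\delta)=\Ex\phi(S_n)$. Here $S_l$ is the random walk from $0$ that steps up from position $a$ at time $l$ with probability $(1+\delta_{l,a})/2$, and steps down otherwise. Hence
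\[
|\Psi(\delta)|\le1,\qquad\Psi(0)=0.
\]

\begin{lemma}
\label{lem_walk}
Let $\phi(a)=\sin(\omega a)$, where $\omega=\arcsin(n^{-1/2})$. Let $U$ be a skew-symmetric orthogonal matrix, and replace every $\delta_{l,a}$ by $tU$, with $t\ge0$. Then $\Psi$ becomes $\psi_n(t)U$, where $\psi_n$ is continuous, $\psi_n(0)=0$ and $\psi_n(t)\ge t\sqrt{n/e}$.
\end{lemma}

\begin{proof}
If all parameters equal $t$, then $\Psi$ is the real polynomial
\[
\frac1{2\mathrm i}\big[(\cos\omega+\mathrm it\sin\omega)^n-(\cos\omega-\mathrm it\sin\omega)^n\big].
\]
Since $U^2=-I$, substituting $tU$ amounts to substituting $\mathrm it$. This gives
\[
\psi_n(t)=\tfrac12\big[(\cos\omega+t\sin\omega)^n-(\cos\omega-t\sin\omega)^n\big]\ge t\sqrt n\,(1-1/n)^{(n-1)/2}\ge t\sqrt{n/e},
\]
with $0^0=1$ when $n=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the_sharp}]
The upper bound follows from Theorem \ref{the_main}(iii), since the proof of Theorem \ref{the_mult} uses $d$ and $r$ only as upper bounds. For the lower bound, we use the walks of Lemma \ref{lem_walk}, with separate parameters for separate walks. Each system below has a pair at level $1$, and we bound the levels $\rho$ at which \eqref{eq_test} can hold.

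\medskip\noindent\emph{One walk.}
Let $A(\Delta)=\Psi/2$, with $n=d$, $Q=1/4$ and $P=1$. This is a pair with margin $1/2$. Condition \eqref{eq_test} requires $\psi_d(\rho)\le2$. Hence
\begin{equation}
\theta^*(d,1,\eta)\ge\tfrac12\sqrt{d/e}.
\label{eq_low1}
\end{equation}

\medskip\noindent\emph{Walks in series.}
Let $3\le k\le d$, $n=\lfloor d/k\rfloor$ and $b=2^{-k}$. Connect $k$ walks in series, each with a unit bypass, to realize
\[
A(\Delta)=1-\frac b2-b\prod_{j=1}^k(1+\Psi_j)\in\Big[-\frac b2,\,1-\frac b2\Big].
\]
The depth is at most $d$. With $Q=1-(1-b/2)^2$ and $P=1$, we get a pair. Since $A(0)^2+Q=1-2b(1-b)$, its margin is at least $b(1-b)\ge2^{-k-1}$.

Suppose that $\psi_n(\rho)\ge\tan(\pi/k)$, and choose $t\le\rho$ with $\psi_n(t)=\tan(\pi/k)$. Then
\[
(I+\psi_n(t)U)^k=-\cos(\pi/k)^{-k}I.
\]
The lifted state matrix is then a multiple of $I$ by a number at least $1+b/2$, which contradicts \eqref{eq_test}. Therefore $\rho\sqrt{n/e}<\tan(\pi/k)\le6/k$. Since $n\ge d/(2k)$,
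\begin{equation}
\theta^*(d,1,\eta)\ge\sqrt{dk}/14\qquad\text{whenever }\eta\le2^{-k-1}.
\label{eq_low2}
\end{equation}

Now take $k=\min\{d,\lfloor\log_2(1/\eta)\rfloor-1\}\ge1$. By \eqref{eq_theta}, $\theta(d,1,\eta)$ is at most an absolute constant times $\sqrt{dk}$. The case $r=1$ follows from \eqref{eq_low2} if $k\ge3$, and from \eqref{eq_low1} if $k\le2$.

\medskip\noindent\emph{Repeated blocks.}
Let $r\ge2$, and let $q$ be the largest power of two with $q\le r$. Then $q-1\ge r/4$. The Kronecker products of the matrices
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\begin{bmatrix}0&-1\\1&0\end{bmatrix}
\]
form a basis of $\R^{q\times q}$ that is orthogonal for the trace inner product. Each is an orthogonal matrix and is symmetric or skew-symmetric. Let $U_1,\ldots,U_m$ be the skew-symmetric ones, so that $m=q(q-1)/2$. For unit vectors $x$ and $\zeta$, Parseval's identity gives
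\[
\sum_j(\zeta^TU_jx)^2=\frac q2\big(1-(\zeta^Tx)^2\big)\le\frac q2.
\]
By the Cauchy--Schwarz inequality, the skew-symmetric matrix $\Omega=\sqrt{2/(mq)}\sum_j\Psi_jU_j$ has norm at most $1$ at level $1$. Here each $\Psi_j$ is a walk of length $d$, applied to all $q$ state components. Each parameter is thus repeated $q$ times, and the depth is at most $d$.

Put $\beta=2\eta$ and
\[
A(\Delta)=(1-\beta)I+\sqrt\beta\,\Omega,\qquad Q=\beta(1-\beta)I,\qquad P=I.
\]
Then $A(\Delta)^TA(\Delta)+Q\preceq I$, and the margin is $1-\sqrt{1-\beta}\ge\eta$.

Replace the parameters of walk $j$ by $\rho U_j$. Every $U_j\otimes U_j$ fixes $\sum_ae_a\otimes e_a$. So the lifted state matrix has the eigenvalue $1-\beta+\psi_d(\rho)\sqrt{\beta(q-1)}$. Condition \eqref{eq_test} forces $\rho\sqrt{d(q-1)/e}\le\sqrt\beta$. Hence
\[
\theta^*(d,r,\eta)\ge\sqrt{\frac{rd}{8e\eta}}\ge\frac15\sqrt{\frac{rd}\eta}.\qedhere
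\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{the_hard}]
Given a graph with nonnegative rational edge weights and a rational $\tau>0$, it is NP-hard to distinguish a maximum cut of at most $\tau$ from one of at least $1.06\,\tau$. This follows from the gap $17/16-\varepsilon$ of \citet{ha}.

Let $\Gamma\succeq0$ be the Laplacian of the graph. For a sign vector $a$, the number $a^T\Gamma a$ is four times the weight of the corresponding cut. For each vertex $i$, take two walks $\Psi_i$ and $\Psi_i'$ of length $n=\lfloor d/2\rfloor$, with $\phi=\operatorname{sign}$. Connect them in two stages to realize
\[
A(\Delta)=\frac1{4.1\,\tau}\sum_{i,j}\Psi_i'\,\Gamma_{ij}\Psi_j,
\]
and let $Q=1/25$. The system has rational data of polynomial size and depth at most $d$.

Suppose that the maximum cut is at most $\tau$. By convexity, $a^T\Gamma a\le4\tau$ whenever all $|a_i|\le1$. The Cauchy--Schwarz inequality for $\Gamma$ gives $|A(\Delta)|\le4/4.1$ on $\D$. Since $(4/4.1)^2+1/25<1$ and $A(0)=0$, the choice $P=1$ gives a pair with margin $4/5$. This is case (a).

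Suppose that a sign vector $a$ defines a cut of weight at least $1.06\,\tau$. Put $\rho=6/\sqrt d\le1$, and set every parameter of $\Psi_i$ and $\Psi_i'$ to $a_i\rho$. Then $\Psi_i=\Psi_i'=a_i\psi$, where $\psi=\Ex\operatorname{sign}(S_n)$ for the walk with constant drift $\rho$. Hoeffding's inequality and $n\ge d/3$ give
\[
\psi\ge1-2e^{-n\rho^2/2}\ge1-2e^{-6}.
\]
Hence $A(\Delta)\ge(4.24/4.1)(1-2e^{-6})^2>1$. The control does not act on the state, so this is case (b).
\end{proof}

\end{document}
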